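\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\II}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\emp}{\varnothing}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\soft}{soft}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}[section]
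\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact composition rules for proximity operators, with applications to convex constrained image recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the proximity operator of a sum of two convex functions is obtained by applying the two individual proximity operators in turn. For lower semicontinuous convex functions $f$ and $g$ on a real Hilbert space whose domains meet, we prove that $\prox_{f+g}=\prox_g\circ\prox_f$ if and only if
\[
f(\prox_g x)+f(x+y-\prox_g x)\le f(x)+f(y)
\]
for every $x$ in the space and every $y$ in the domain of $g$. No smoothness or qualification condition is needed. We also characterize the pairs for which the composition is the proximity operator of some convex function. It follows that the rule never depends on the weight given to $f$, and that a sufficient condition due to Yu is necessary whenever $g$ is real-valued. The inequality is then solved in several cases. Clipping pixel values is exact for all dynamic ranges if and only if the penalization obeys a level-dependent coarea formula. For symmetric matrices of order at least three, the same requirement on eigenvalues forces the penalization to be orthogonally invariant up to a linear term. These results decide when the inner loop of a nested forward-backward algorithm can be replaced by a single projection.
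\end{abstract}

\section{Introduction}\label{sec:intro}

Variational formulations of image recovery problems usually combine several pieces of prior information, such as sparsity in a wavelet representation and bounds on the pixel values. Each of them is modelled by a function in $\Gamma_0(\HH)$, the class of proper lower semicontinuous convex functions from a real Hilbert space $\HH$ to $\left]-\infty,+\infty\right]$. Splitting algorithms handle such a function $f$ through Moreau's proximity operator \cite{Moreau},
\[
\prox_f\colon\HH\to\HH\colon x\mapsto\arg\min_{y\in\HH}\ \tfrac12\|y-x\|^2+f(y).
\]
For the indicator function $\iota_C$ of a nonempty closed convex set $C$, this is the projection $P_C$.

Even when $\prox_f$ and $\prox_g$ are explicit, $\prox_{f+g}$ is generally not. This difficulty is the starting point of the work of Chaux, Pesquet and Pustelnik \cite{CPP}. They showed that $\prox_{f+\iota_C}=P_C\circ\prox_f$ when $f$ and $C$ are separable in a common orthonormal basis, and gave two examples where the formula fails. They then designed nested algorithms, with an inner loop for the missing operator. To know when such a loop can be avoided, one has to solve the following:

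\begin{problem}\label{pb:main}
Find all the pairs of functions $f$ and $g$ in $\Gamma_0(\HH)$ such that
\begin{equation}\label{eq:rule}
\prox_{f+g}=\prox_g\circ\prox_f
\end{equation}
and, more generally, all those for which $\prox_g\circ\prox_f$ is a proximity operator.
\end{problem}

Many instances of \eqref{eq:rule} are known. They include interval constraints on the real line \cite{CP}, the fused lasso \cite{Friedman} and its submodular generalization \cite{Bach}, tree-structured group norms \cite{Jenatton}, and penalizations of pixel differences combined with separable terms \cite{PC}. Products of projections onto cones had been studied much earlier by Zarantonello \cite{Zar}. A systematic investigation was begun by Yu \cite{Yu}, who showed that
\begin{equation}\label{eq:Yu}
(\forall x\in\HH)\qquad\partial f(x)\subset\partial f(\prox_g x)
\end{equation}
is sufficient for \eqref{eq:rule}. He applied this condition, in particular, to positively homogeneous $f$ with radial $g$, and to Lov\'asz extensions $f$ with permutation invariant $g$. Condition \eqref{eq:Yu} is not necessary in general: it already fails when $\HH=\RR$, $f=|\cdot|^2$ and $g=\iota_{[0,1]}$. A decomposition valid under a qualification condition was given in \cite{ABC}, but one of its factors is defined implicitly. Concerning the second part of Problem~\ref{pb:main}, characterizations of a single proximity operator can be found in \cite{Moreau,GN}, and operations preserving this class are studied in \cite{Combettes}. To our knowledge, no necessary and sufficient condition on the functions themselves was available for either part.

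Our goal is to provide such conditions. The main result (Theorem~\ref{th:main}) states that, if $\dom f\cap\dom g\neq\emp$, then \eqref{eq:rule} is equivalent to the \emph{exchange inequality}
\begin{equation}\label{eq:exch}
(\forall x\in\HH)(\forall y\in\dom g)\qquad f(\prox_g x)+f(x+y-\prox_g x)\le f(x)+f(y).
\end{equation}
This condition involves neither $\prox_f$ nor $\prox_{f+g}$, and it is linear in $f$. Its sufficiency is elementary. For its necessity, we show that if $\prox_g\circ\prox_{\gamma f}$ is a proximity operator for $\gamma=1$, then it is one for every $\gamma>0$, and we let $\gamma$ tend to infinity.

Section~\ref{sec:tools} collects the tools. Both parts of Problem~\ref{pb:main} are solved in Section~\ref{sec:comp}. In Section~\ref{sec:range}, we list all the real-valued penalizations for which clipping is exact, first for pixel values and then for eigenvalues. Section~\ref{sec:appli} draws the consequences for the algorithms of \cite{CPP} and treats two families of sparsity promoting criteria.

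\section{Basic properties of proximity operators}\label{sec:tools}

The conjugate of $f$ is denoted by $f^*$ and the graph of its subdifferential by $\gra\partial f$. An operator $T$ is firmly nonexpansive if $\scal{Tx-Ty}{x-y}\ge\|Tx-Ty\|^2$ for all $x$ and $y$. By a proximity operator, we always mean that of a function in $\Gamma_0(\HH)$. The following facts are classical.

\begin{proposition}[\cite{Moreau,BC}]\label{p:basic}
Let $f\in\Gamma_0(\HH)$, $\gamma\in\RPP$ and $x\in\HH$.
\begin{enumerate}
\item\label{b:minty} $p=\prox_{\gamma f}x$ if and only if $(x-p)/\gamma\in\partial f(p)$. The map $(p,u)\mapsto p+\gamma u$ is a bijection from $\gra\partial f$ onto $\HH$, with a Lipschitz continuous inverse.
\item\label{b:grad} $\prox_f$ is firmly nonexpansive, it is the gradient of a convex function, and $\Id-\prox_f=\prox_{f^*}$.
\item\label{b:unique} $\prox_f$ determines $f$ up to an additive constant.
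\item\label{b:env} Set $p=\prox_{\gamma f}x$. The Moreau envelope ${}^\gamma\!f(x)=f(p)+\|x-p\|^2/(2\gamma)$ has gradient $(x-p)/\gamma$ and increases to $f(x)$ as $\gamma\downarrow0$. If $x\in\dom f$, then $p\to x$ as $\gamma\downarrow0$.
\item\label{b:ppa} If $f$ has a minimizer, then the iterates $(\prox_f)^nx$ converge weakly to a minimizer.
\end{enumerate}
\end{proposition}

With $p$ as in \ref{b:env} and $u=(x-p)/\gamma$, we have $\scal xu-f^*(u)=f(p)+\|x-p\|^2/\gamma\ge{}^\gamma\!f(x)$. Consequently,
\begin{equation}\label{eq:sup}
(\forall x\in\HH)\qquad f(x)=\sup_{u\in\ran\partial f}\ \scal xu-f^*(u).
\end{equation}

\begin{proposition}[Baillon-Haddad theorem \cite{BH}]\label{p:BH}
If $T\colon\HH\to\HH$ is the gradient of a convex function and is $\beta$-Lipschitz continuous with $\beta>0$, then $T/\beta$ is firmly nonexpansive.
\end{proposition}

A product of two positive semidefinite matrices is positive semidefinite as soon as it is symmetric. We will need a nonlinear version of this fact.

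\begin{lemma}\label{l:convex}
Let $P$ and $S$ be firmly nonexpansive operators on $\HH$. If $S\circ P$ is the gradient of a function $\Theta\colon\HH\to\RR$, then $\Theta$ is convex.
\end{lemma}

\begin{proof}
The operator $T=S\circ P$ is nonexpansive, so that $T+\Id$ is monotone. Let $\varepsilon$ be the smallest number in $[0,1]$ such that $T+\varepsilon\Id$ is monotone, and suppose that $\varepsilon>0$. For $(x,x')\in\HH^2$, set
\[
d=x-x',\qquad a=Px-Px',\qquad b=Tx-Tx',\qquad r=b+\varepsilon d.
\]
Since $\scal ab\ge0$ and $\scal ad\ge\|a\|^2$, we have $\scal ar\ge\varepsilon\|a\|^2$. Hence $\|b\|\le\|a\|\le\|r\|/\varepsilon$ and
\[
\varepsilon\|d\|\le\|r\|+\|b\|\le(1+\varepsilon^{-1})\|r\|.
\]
Now, $T+\varepsilon\Id$ is the gradient of a convex function and it is $(1+\varepsilon)$-Lipschitz continuous. Proposition~\ref{p:BH} yields
\[
\scal rd\ge\frac{\|r\|^2}{1+\varepsilon}\ge\eta\|d\|^2,\qquad\text{where }\eta=\frac{\varepsilon^4}{(1+\varepsilon)^3}\in\left]0,\varepsilon\right[.
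\]
Thus $T+(\varepsilon-\eta)\Id$ is monotone, which contradicts the choice of $\varepsilon$. So $T$ is monotone and $\Theta$ is convex.
\end{proof}

\section{Composition of two proximity operators}\label{sec:comp}

\subsection{First question: is the composition a proximity operator?}

The next lemma is the key step. It turns a first-order expansion along $\gra\partial f$ into a global inequality.

\begin{lemma}\label{l:key}
Let $f\in\Gamma_0(\HH)$, let $S$ be a proximity operator and let $\alpha\colon\gra\partial f\to\RR$. For $(p,u)$ and $(p',u')$ in $\gra\partial f$, set
\[
\Delta=\alpha(p',u')-\alpha(p,u)-\scal{Sp}{u'-u}.
\]
Suppose that there exists $c\in\RPP$ such that $|\Delta|\le c\,(\|p'-p\|^2+\|u'-u\|^2)$ for all such pairs. Then $\Delta\ge0$ for all such pairs.
\end{lemma}

\begin{proof}
Write $S=\nabla\Sigma$ and let $\gamma\in\RPP$. By Proposition~\ref{p:basic}\ref{b:minty}, a function $\Theta_\gamma$ is defined on the whole of $\HH$ by
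\[
\big(\forall(p,u)\in\gra\partial f\big)\qquad\Theta_\gamma(p+\gamma u)=\Sigma(p)+\gamma\,\alpha(p,u).
\]
With $y=p+\gamma u$ and $y'=p'+\gamma u'$, we have
\begin{equation}\label{eq:breg}
\Theta_\gamma(y')-\Theta_\gamma(y)-\scal{Sp}{y'-y}=\big(\Sigma(p')-\Sigma(p)-\scal{Sp}{p'-p}\big)+\gamma\Delta.
\end{equation}
As $S$ is nonexpansive and $(p,u)$ is a Lipschitz continuous function of $y$, the right-hand side is $O(\|y'-y\|^2)$. So $\Theta_\gamma$ is differentiable, with gradient $S\circ\prox_{\gamma f}$. By Lemma~\ref{l:convex}, it is convex, and both sides of \eqref{eq:breg} are nonnegative. It remains to fix $(p,u)$ and $(p',u')$, to divide by $\gamma$, and to let $\gamma\to+\infty$.
\end{proof}

\begin{theorem}\label{th:comp}
Let $f$ and $g$ be in $\Gamma_0(\HH)$. The following properties are equivalent.
\begin{enumerate}
\item\label{c:grad} $\prox_g\circ\prox_f$ is the gradient of a function.
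\item\label{c:prox} $\prox_g\circ\prox_f$ is a proximity operator.
\item\label{c:split} There exist $\varphi$ and $\psi$ in $\Gamma_0(\HH)$ such that
\begin{align}
\big(\forall(y,z)\in\HH^2\big)\qquad&f(y+z)\le\varphi(y)+\psi(z),\label{eq:inf}\\
(\forall x\in\HH)\qquad&f(x)=\varphi(\prox_g x)+\psi(\prox_{g^*}x).\label{eq:exact}
\end{align}
\end{enumerate}
In this case,
\begin{equation}\label{eq:allgamma}
(\forall\gamma\in\RPP)\qquad\prox_g\circ\prox_{\gamma f}=\prox_{g+\gamma\varphi}.
\end{equation}
\end{theorem}

Property~\ref{c:split} says that $f$ is an infimal convolution which is attained at Moreau's decomposition $x=\prox_gx+\prox_{g^*}x$.

\begin{proof}
For $(p,u)\in\gra\partial f$, we write $q=\prox_gp$ and $v=p-q$, so that $v\in\partial g(q)$.

\noindent\ref{c:prox}$\Rightarrow$\ref{c:grad}: See Proposition~\ref{p:basic}\ref{b:grad}.

\noindent\ref{c:grad}$\Rightarrow$\ref{c:split}: Let $\prox_g\circ\prox_f=\nabla\Theta$ and $\prox_g=\nabla\Sigma$. Define on $\gra\partial f$
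\[
\alpha(p,u)=\Theta(p+u)-\Sigma(p),\qquad\widetilde\alpha(p,u)=f^*(u)-\alpha(p,u).
\]
Both gradients are nonexpansive and $\nabla\Theta(p+u)=\nabla\Sigma(p)=q$. By Taylor's formula, $\alpha$ satisfies the assumption of Lemma~\ref{l:key} with $S=\prox_g$. Moreover, for any two points of $\gra\partial f$,
\[
0\le f^*(u')-f^*(u)-\scal p{u'-u}\le\scal{p'-p}{u'-u},
\]
so that $\widetilde\alpha$ satisfies it with $S=\Id-\prox_g=\prox_{g^*}$. The lemma gives
\begin{equation}\label{eq:two}
\alpha(p',u')\ge\alpha(p,u)+\scal q{u'-u},\qquad
\widetilde\alpha(p',u')\ge\widetilde\alpha(p,u)+\scal v{u'-u}.
\end{equation}
Now set
\[
\varphi(y)=\sup_{(p',u')\in\gra\partial f}\scal y{u'}-\alpha(p',u'),\qquad
\psi(z)=\sup_{(p',u')\in\gra\partial f}\scal z{u'}-\widetilde\alpha(p',u').
\]
Since $\alpha(p',u')+\widetilde\alpha(p',u')=f^*(u')$, \eqref{eq:inf} follows from \eqref{eq:sup}. According to \eqref{eq:two}, the suprema defining $\varphi(q)$ and $\psi(v)$ are attained at $(p,u)$. Therefore, $\varphi$ and $\psi$ belong to $\Gamma_0(\HH)$ and
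\[
\varphi(q)+\psi(v)=\scal pu-f^*(u)=f(p).
\]
Let $x\in\dom f$. We apply this equality to $p=\prox_{\gamma f}x$, which satisfies $f(p)\le f(x)$, and let $\gamma\downarrow0$. By lower semicontinuity, $\varphi(\prox_gx)+\psi(\prox_{g^*}x)\le f(x)$. This inequality is trivial when $x\notin\dom f$, and the reverse one is a case of \eqref{eq:inf}. So \eqref{eq:exact} holds.

\noindent\ref{c:split}$\Rightarrow$\eqref{eq:allgamma}$\Rightarrow$\ref{c:prox}: Let $(p,u)\in\gra\partial f$. By \eqref{eq:exact}, $\varphi(q)$ and $\psi(v)$ are finite. For every $y\in\HH$,
\[
\varphi(y)+\psi(v)\ge f(y+v)\ge f(p)+\scal{y-q}u=\varphi(q)+\psi(v)+\scal{y-q}u.
\]
Thus $u\in\partial\varphi(q)$ and $v+\gamma u\in\partial(g+\gamma\varphi)(q)$, that is $q=\prox_{g+\gamma\varphi}(p+\gamma u)$. We conclude by Proposition~\ref{p:basic}\ref{b:minty}.
\end{proof}

\subsection{Second question: is it the proximity operator of the sum?}

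\begin{theorem}\label{th:main}
Let $f$ and $g$ be functions in $\Gamma_0(\HH)$ such that $\dom f\cap\dom g\neq\emp$. The following properties are equivalent.
\begin{enumerate}
\item\label{m:one} $\prox_{f+g}=\prox_g\circ\prox_f$.
\item\label{m:exch} The exchange inequality \eqref{eq:exch} holds.
\item\label{m:min} For every $(p,u)\in\gra\partial f$, the point $\prox_gp$ minimizes $f-\scal\cdot u$ over $\dom g$.
\item\label{m:all} $(\forall\gamma\in\RPP)$ $\prox_{\gamma f+g}=\prox_g\circ\prox_{\gamma f}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\ref{m:one}$\Rightarrow$\ref{m:exch}: Let $\varphi$ and $\psi$ be given by Theorem~\ref{th:comp}. Then $\prox_{f+g}=\prox_{\varphi+g}$, so that $f+g$ and $\varphi+g$ differ by a constant. After moving this constant from $\psi$ to $\varphi$, we have $\varphi=f$ on $\dom g$. Let $x\in\HH$, $y\in\dom g$ and $q=\prox_gx\in\dom g$. By \eqref{eq:inf} and \eqref{eq:exact},
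\[
f(q)+f(y+x-q)\le\varphi(q)+\varphi(y)+\psi(x-q)=f(x)+f(y).
\]
\ref{m:exch}$\Rightarrow$\ref{m:min}: Let $q=\prox_gp$ and $y\in\dom g$. Inserting $f(p+y-q)\ge f(p)+\scal{y-q}u$ in \eqref{eq:exch}, written at $x=p$, yields
\begin{equation}\label{eq:sub}
f(q)+\scal{y-q}u\le f(y).
\end{equation}
\ref{m:min}$\Rightarrow$\ref{m:all}: As the domains meet, \eqref{eq:sub} shows that $f(q)$ is finite. Multiplying \eqref{eq:sub} by $\gamma$ and adding $g(q)+\scal{y-q}{p-q}\le g(y)$, we get $p+\gamma u-q\in\partial(\gamma f+g)(q)$. Hence $q=\prox_{\gamma f+g}(p+\gamma u)$, and Proposition~\ref{p:basic}\ref{b:minty} applies.

\noindent\ref{m:all}$\Rightarrow$\ref{m:one}: Take $\gamma=1$.
\end{proof}

When these properties hold, $f$ will be said to be \emph{compatible with} $g$, or with $C$ if $g=\iota_C$. This relation is not symmetric. The criterion becomes simpler in two situations.

\begin{corollary}\label{c:hom}
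Let $g\in\Gamma_0(\HH)$ with $0\in\dom g$. A positively homogeneous function $f\in\Gamma_0(\HH)$ is compatible with $g$ if and only if
\begin{equation}\label{eq:add}
f=f\circ\prox_g+f\circ\prox_{g^*}.
\end{equation}
A finite sum of real-valued functions of this kind is compatible with $g$ if and only if each of its terms is.
\end{corollary}

\begin{proof}
Since $f$ is subadditive, the left-hand side of \eqref{eq:add} never exceeds the right-hand side, and \eqref{eq:add} implies \eqref{eq:exch}. Conversely, \eqref{eq:exch} with $y=0$ gives the missing inequality. For a sum, the nonnegative gaps between the two sides add up.
\end{proof}

\begin{corollary}\label{c:finite}
Let $f$ and $g$ be in $\Gamma_0(\HH)$, with $\dom g=\HH$.
\begin{enumerate}
\item\label{f:Yu} $f$ is compatible with $g$ if and only if Yu's condition \eqref{eq:Yu} holds.
\item\label{f:weight} If $f$ is compatible with $g$, then it is compatible with $\lambda g$ for every $\lambda\in\RPP$.
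\item\label{f:hom} Suppose that $0$ is the unique minimizer of $g$. Then $f$ is compatible with $g$ if and only if, up to an additive constant, it is positively homogeneous and satisfies \eqref{eq:add}.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{f:Yu} is Theorem~\ref{th:main}\ref{m:min}. Suppose now that $f$ is compatible with $g$. Let $(p,u)\in\gra\partial f$, $q=\prox_gp$ and $v=p-q$. The set $M$ of minimizers of $f-\scal\cdot u$ is closed and convex. It contains $p$ and, by \ref{f:Yu}, it is invariant under $\prox_g$.

\noindent\ref{f:weight}: As $p$ and $q$ are in $M$, \eqref{eq:exch} at $x=p$ reads $f(y+v)\le f(y)+\scal vu$. Hence $M+v\subset M$ and, by convexity, $q+\lambda v\in M$. For $z=q+\lambda v+u$, we thus have
\[
\prox_fz=q+\lambda v,\qquad\prox_{\lambda g}(q+\lambda v)=q=\prox_{f+\lambda g}z.
\]
It remains to check that every $z\in\HH$ is of this form. We have $z=(\Id+(\lambda-1)V)(p+u)$, where $V=\prox_{g^*}\circ\prox_f=\prox_f-\prox_{f+g}$. The operator $V$ is a nonexpansive gradient, and it is monotone by Lemma~\ref{l:convex}. So $\Id+(\lambda-1)V$ is Lipschitz continuous and strongly monotone with modulus $\min\{1,\lambda\}$. It is therefore surjective.

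\noindent\ref{f:hom}: By Proposition~\ref{p:basic}\ref{b:ppa} applied to $g$, the weakly closed set $M$ contains $0$. Thus $f^*(u)=-f(0)$ for every $u\in\ran\partial f$, and \eqref{eq:sup} shows that $f-f(0)$ is positively homogeneous. Both implications now follow from Corollary~\ref{c:hom}.
\end{proof}

\subsection{Discussion}

\begin{remark}\label{r:disc}\
\begin{enumerate}
\item Inequality \eqref{eq:exch} is insensitive to affine terms in $f$. It is preserved by sums, averages and pointwise limits of functions $f$, without any qualification condition. Four-point inequalities of a similar shape appear in Barth\'elemy's invariance criteria for nonlinear semigroups \cite{Bar}.
\item Let $f_1,\dots,f_m$ be real-valued functions in $\Gamma_0(\HH)$ such that $\prox_{f_i+f_j}=\prox_{f_j}\circ\prox_{f_i}$ whenever $i<j$. Then, for all positive weights,
\[
\prox_{\gamma_1f_1+\dots+\gamma_mf_m}=\prox_{\gamma_mf_m}\circ\dots\circ\prox_{\gamma_1f_1}.
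\]
Indeed, if $x_i=\prox_{\gamma_if_i}x_{i-1}$, Corollary~\ref{c:finite} gives $x_{i-1}-x_i\in\gamma_i\partial f_i(x_i)\subset\gamma_i\partial f_i(x_m)$, and these inclusions can be summed.
\end{enumerate}
\end{remark}

\begin{example}
Let $f(x)=\frac12\scal x{\Lambda x}$, where $\Lambda$ is bounded, self-adjoint and positive, and let $g=\iota_C$. Then \eqref{eq:exch} reads $\scal{y-P_Cx}{\Lambda(x-P_Cx)}\le0$, which means that $\Lambda$ maps each normal cone to $C$ into itself. When $C=[-1,1]^2$, $\Lambda$ must be diagonal. This agrees with \cite[Example~2.3]{CPP}.
\end{example}

\begin{example}
The assumption on $\dom g$ cannot be dropped in Corollary~\ref{c:finite}\ref{f:weight}. Let $\HH=\RR$, $f(x)=\max\{x-2,0\}$ and $g(x)=x+\iota_{[0,1]}(x)$. Then $\prox_{f+\lambda g}x=\prox_{\lambda g}x=P_{[0,1]}(x-\lambda)$. The operator $\prox_f$ fixes the points of $\left]-\infty,2\right]$ and maps $\left[2,+\infty\right[$ into itself, so that $f$ is compatible with $g$. However, $\prox_{f+2g}3=1$, whereas $\prox_{2g}(\prox_f3)=0$.
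\end{example}

\section{Penalizations compatible with range constraints}\label{sec:range}

\subsection{Bounds on the pixel values}

Let $\HH=\RR^N$ and $\II=\{1,\dots,N\}$. The projection onto $[a,b]^N$ clips each pixel. The characteristic vector of $A\subset\II$ is denoted by $1_A$, and $\one=1_\II$. For $t\in\RR$, we write $x\wedge t$ and $x\vee t$ for the componentwise minimum and maximum of $x$ and $t\one$, and we set $\{x>t\}=\{i\in\II\mid x^{(i)}>t\}$. We consider families $(F_t)_{t\in\RR}$ of real-valued functions of the subsets of $\II$ satisfying the following:

\begin{assumption}\label{a:F}\
\begin{enumerate}
\item\label{a:sub} For every $t\in\RR$, $F_t(\emp)=0$ and $F_t$ is submodular, i.e.\ $F_t(A\cup B)+F_t(A\cap B)\le F_t(A)+F_t(B)$.
\item\label{a:mon} If $A\subset B$, then $t\mapsto F_t(B)-F_t(A)$ is nondecreasing.
\end{enumerate}
\end{assumption}

Such a family and a constant $c$ define a function through the coarea formula
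\begin{equation}\label{eq:coarea}
f(x)=c+\int_0^mF_t(\II)\,dt+\int_m^{+\infty}F_t(\{x>t\})\,dt,
\end{equation}
whose value does not depend on the choice of $m\le\min_ix^{(i)}$. When $F_t$ does not depend on $t$ and $c=0$, $f$ is its Lov\'asz extension \cite{Lovasz}. In decision theory, expressions of this kind are known as level-dependent Choquet integrals \cite{Greco}.

\begin{theorem}\label{th:box}
Let $f\colon\RR^N\to\RR$. The following properties are equivalent.
\begin{enumerate}
\item\label{x:comp} $f$ is convex and compatible with $[a,b]^N$ for all $a<b$.
\item\label{x:cut} $f$ is convex and $(\forall x\in\RR^N)(\forall t\in\RR)$ $f(x\wedge t)+f(x\vee t)=f(x)+f(t\one)$.
\item\label{x:coarea} $f$ is given by \eqref{eq:coarea} for a family satisfying Assumption~\ref{a:F}.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\ref{x:comp}$\Rightarrow$\ref{x:cut}: Take $C=[a,t]^N$, with $a$ smaller than $t$ and than all the components of $x$. Writing \eqref{eq:exch} for the pair $(x,t\one)$ gives one inequality. Writing it for the pair $(x\vee t,x\wedge t)$ gives the other.

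\noindent\ref{x:cut}$\Rightarrow$\ref{x:coarea}: For $A\subset\II$ and $s\le t$, set
\[
\mu_A(s,t)=f\big(s\one+(t-s)1_A\big)-f(s\one).
\]
Applying \ref{x:cut} to $r\one+(t-r)1_A$ at a level $s\in[r,t]$ shows that $\mu_A(r,t)=\mu_A(r,s)+\mu_A(s,t)$. Hence $\mu_A(s,t)=\Phi_A(t)-\Phi_A(s)$ for some function $\Phi_A$, which is convex since $f$ is. Let $F_t(A)$ be the right derivative of $\Phi_A$ at $t$. It is right-continuous in $t$, and $F_t(\emp)=0$.

Let $m=t_0<t_1<\dots<t_J$ be levels which include all the components of $x$. We apply \ref{x:cut} to $x\vee t_j$ at level $t_{j+1}$ and sum over $j$. This yields
\begin{equation}\label{eq:slice}
f(x)=f(m\one)+\sum_{j=0}^{J-1}\mu_{\{x>t_j\}}(t_j,t_{j+1}),
\end{equation}
which is \eqref{eq:coarea} with $c=f(0)$.

For $\varepsilon>0$, the vector $t\one+\varepsilon(1_A+1_B)$ is the midpoint of $t\one+2\varepsilon1_A$ and $t\one+2\varepsilon1_B$. By convexity and \eqref{eq:slice},
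\[
\mu_{A\cup B}(t,t+\varepsilon)+\mu_{A\cap B}(t+\varepsilon,t+2\varepsilon)\le\tfrac12\mu_A(t,t+2\varepsilon)+\tfrac12\mu_B(t,t+2\varepsilon).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain Assumption~\ref{a:F}\ref{a:sub}. Finally, if $A\subset B$ and $t\in[m,m']$, then \eqref{eq:slice} shows that $f(m\one+(t-m)1_B+(m'-t)1_A)$ equals $\Phi_B(t)-\Phi_A(t)$ up to a term independent of $t$. So $\Phi_B-\Phi_A$ is convex, which gives Assumption~\ref{a:F}\ref{a:mon}.

\noindent\ref{x:coarea}$\Rightarrow$\ref{x:comp}: Fix $x$, order the indices so that $x^{(i_1)}\ge\dots\ge x^{(i_N)}$, and let $A_k=\{i_1,\dots,i_k\}$. Define vectors $w_t$ and $u$ by
\[
w_t^{(i_k)}=F_t(A_k)-F_t(A_{k-1}),\qquad u^{(i)}=w^{(i)}_{x^{(i)}}.
\]
By submodularity, for every $B\subset\II$,
\[
F_t(B)=\sum_{k\,:\,i_k\in B}\big(F_t(B\cap A_k)-F_t(B\cap A_{k-1})\big)\ge\scal{1_B}{w_t}.
\]
Equality holds for $B=\{x>t\}$, which is one of the sets $A_0,\dots,A_N$. By Assumption~\ref{a:F}\ref{a:mon}, the components of $w_t-u$ are nonpositive on $\{x>t\}$ and nonnegative elsewhere. Therefore,
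\begin{equation}\label{eq:level}
(\forall t\in\RR)\qquad\{x>t\}\ \text{minimizes}\ B\mapsto F_t(B)-\scal{1_B}u.
\end{equation}
Furthermore, for vectors $y$ whose components are at least $m$, $f(y)-\scal yu$ is equal, up to a constant, to
\[
\int_m^{+\infty}\big(F_t(\{y>t\})-\scal{1_{\{y>t\}}}u\big)\,dt.
\]
It follows from \eqref{eq:level} that $x$ minimizes $f-\scal\cdot u$ over $\RR^N$. So $f$ has a subgradient at every point and is convex. Now let $C=[a,b]^N$. For $y\in C$, the integral can be taken over $\left[a,b\right[$, where $\{P_Cx>t\}=\{x>t\}$. Thus $P_Cx$ minimizes $f-\scal\cdot u$ over $C$.

This establishes Theorem~\ref{th:main}\ref{m:min} at every point where $f$ is differentiable. The set of pairs $(x,u)$ such that $P_Cx$ minimizes $f-\scal\cdot u$ over $C$ is closed, and it is convex in $u$ for fixed $x$. Since $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$ \cite[Theorem~25.6]{Rock}, this set contains $\gra\partial f$.
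\end{proof}

The last part of this proof adapts Edmonds' greedy vector \cite{Edmonds} and the level set argument of total variation minimization \cite{CD}. Identities of type \ref{x:cut} have been used to axiomatize Lov\'asz extensions \cite{CM}.

\begin{corollary}\label{c:box}
Let $f\colon\RR^N\to\RR$ be convex.
\begin{enumerate}
\item If $f$ is differentiable, then it is compatible with all the sets $[a,b]^N$ if and only if it is separable in the canonical basis.
\item Suppose that $f$ is positively homogeneous and invariant under the addition of constant images, and fix $a<b$. Then $f$ is compatible with $[a,b]^N$ if and only if it is the Lov\'asz extension of a submodular function.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:box}. For necessity, consider the family built in its proof. In (i), $F_t(A)=\scal{1_A}{\nabla f(t\one)}$ is additive in $A$, so that \eqref{eq:coarea} is separable. In (ii), the maps $x\mapsto\lambda x+s\one$ with $\lambda>0$ carry \eqref{eq:exch} from one range to all the others, and $F_t(A)=f(1_A)$.
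\end{proof}

\begin{example}\label{ex:sorted}
The class of Theorem~\ref{th:box} is not limited to sums of a separable function and a Lov\'asz extension. Let $x^{[1]}\ge\dots\ge x^{[N]}$ be the sorted components of $x$, and let
\begin{equation}\label{eq:sorted}
f(x)=\sum_{k=1}^N\phi_k(x^{[k]}),\qquad\phi_k\colon\RR\to\RR\ \text{convex},\quad\phi_k-\phi_{k+1}\ \text{nondecreasing}.
\end{equation}
This is \eqref{eq:coarea} with $F_t(A)=\sum_{k\le|A|}\phi_k'(t)$, where right derivatives are used, and Assumption~\ref{a:F} holds. For $f(x)=\exp(\max\{x^{(1)},x^{(2)}\})$, the quantity $F_t(\{1\})+F_t(\{2\})-F_t(\{1,2\})$ equals $e^t$. It would be constant for a sum of the above type.
\end{example}

\subsection{Bounds on the eigenvalues}

For diffusion tensors or covariance matrices, the natural constraint bears on the eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. Let $\HH$ be the space of real symmetric $n\times n$ matrices, with $\scal XY=\tr(XY)$, and let $C_{a,b}=\{X\in\HH\mid aI\preceq X\preceq bI\}$. The projection onto $C_{a,b}$ clips the eigenvalues. No invariance of $f$ is assumed in the next result.

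\begin{theorem}\label{th:matrix}
Let $n\ge3$. A convex function $f\colon\HH\to\RR$ is compatible with $C_{a,b}$ for all $a<b$ if and only if
\[
(\forall X\in\HH)\qquad f(X)=\scal LX+\sum_{k=1}^n\phi_k\big(\lambda_k(X)\big),
\]
where $L\in\HH$ and the functions $\phi_k$ are as in \eqref{eq:sorted}.
\end{theorem}

\begin{proof}
If $h\in\Gamma_0(\RR^n)$ is permutation invariant, then $h\circ\lambda\in\Gamma_0(\HH)$ and $\prox_{h\circ\lambda}(R\Diag(x)R^\top)=R\Diag(\prox_hx)R^\top$ for every orthogonal matrix $R$ \cite[Chapter~24]{BC}. Sufficiency thus follows from Example~\ref{ex:sorted} and Remark~\ref{r:disc}(i).

Conversely, let $f$ be compatible with all the sets $C_{a,b}$. Its restriction to the matrices which are diagonal in any given orthonormal basis satisfies \eqref{eq:exch} for the sets $[a,b]^n$, hence also \eqref{eq:slice}. For $s<t$ and an orthogonal projector $\Pi$, set
\[
W_{s,t}(\Pi)=\frac{f(sI+(t-s)\Pi)-f(sI)}{t-s}.
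\]
We will show that $f$ is orthogonally invariant up to a linear term.

\begin{itemize}
\item Suppose first that $R\mapsto f(RXR^\top)$ is of class $C^\infty$ on the orthogonal group for each $X$. Then $W_{s,t}$ is smooth on the connected manifold of projectors of a given rank. The tangent space to this manifold at $\Pi$ is spanned by the matrices $x\odot y=xy^\top+yx^\top$, where $x\in\ran\Pi$ and $y\in\ker\Pi$ are unit vectors.

Let $X$ have no eigenvalue in $\left]s,t\right[$, let $\Pi$ be its spectral projector for $\left[t,+\infty\right[$, and let $U\in\partial f(X)$. The projection of $X$ onto $C_{s,t}$ is $sI+(t-s)\Pi$. By Theorem~\ref{th:main}\ref{m:min}, $\Pi$ minimizes $W_{s,t}-\scal U\cdot$ among projectors. Hence, for every tangent vector $Z$,
\begin{equation}\label{eq:dW}
dW_{s,t}(\Pi)[Z]=\scal UZ.
\end{equation}
The choice $X=r(2\Pi-I)$ with $r$ large shows that $dW_{s,t}$ does not depend on $(s,t)$. We set $W=W_{0,1}$.

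Given $\Pi$, $x$ and $y$ as above, choose $X$ with simple eigenvalues whose first eigenvector is $x$, whose last one is $y$, and whose leading eigenvectors span $\ran\Pi$. Then \eqref{eq:dW} applies, with the same $U$, to the three projectors $\Pi$, $xx^\top$ and $I-yy^\top$. Therefore,
\begin{equation}\label{eq:three}
dW(\Pi)[x\odot y]=dW(xx^\top)[x\odot y]=dW(I-yy^\top)[x\odot y].
\end{equation}
Let $w(x)=\|x\|^2\,W(xx^\top/\|x\|^2)$ for $x\neq0$. The middle term in \eqref{eq:three} is $\scal{\nabla w(x)}y$, and the last one is linear in $x\in y^\perp$. By homogeneity, $x\mapsto\scal{\nabla w(x)}y$ coincides with a linear function on $y^\perp\smallsetminus\{0\}$. Lemma~\ref{l:quad} in the Appendix then gives $w(x)=x^\top Lx$ for some $L\in\HH$.

Returning to \eqref{eq:three}, we get $dW(\Pi)[Z]=\scal LZ$. So $W_{s,t}(\Pi)-\scal L\Pi$ depends on $\Pi$ only through its rank. By \eqref{eq:slice}, $f-\scal L\cdot$ depends only on the eigenvalues.

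\item In the general case, let $f_\rho(X)=\int f(RXR^\top)\rho(R)\,dR$, where $dR$ is the Haar probability measure on the orthogonal group and $\rho$ is a smooth probability density. Let $\overline f$ be the function obtained for $\rho\equiv1$. Since $C_{a,b}$ is orthogonally invariant and \eqref{eq:exch} is linear in $f$, the convex function $f_\rho$ is compatible with all the sets $C_{a,b}$, and the first case applies to it. Its Haar average is $\overline f$, so that $f_\rho-\overline f$ is linear. Letting $\rho$ concentrate at the identity, we conclude that $f-\overline f$ is linear.
\end{itemize}

Finally, apply Theorem~\ref{th:box} to the restriction of $\overline f$ to diagonal matrices. By permutation invariance, $F_t(A)$ is of the form $c_t(|A|)$. According to Assumption~\ref{a:F}, $c_t(k)-c_t(k-1)$ is nondecreasing in $t$ and nonincreasing in $k$. If $\phi_k$ is a primitive of it with respect to $t$, then \eqref{eq:coarea} reduces to \eqref{eq:sorted}, up to a constant which can be included in $\phi_1$.
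\end{proof}

\begin{example}
The theorem fails when $n=2$. Clipping then multiplies the traceless part of $X$ by a factor in $[0,1]$. By the triangle inequality, $f(X)=|X_{1,2}|$ satisfies \eqref{eq:exch}, although it is not orthogonally invariant up to a linear term.
\end{example}

\section{Application to image recovery problems}\label{sec:appli}

\subsection{Context}

The problem addressed in \cite{CPP} is the minimization of $f+h$ over a closed convex set $C$. Here $f\in\Gamma_0(\HH)$, $C\cap\dom f\neq\emp$, and the data term $h$ is convex with a $\beta$-Lipschitz continuous gradient. With one inner iteration, a constant step-size and no relaxation, Algorithm~4.2 of that paper becomes
\begin{equation}\label{eq:algo}
(\forall n\in\NN)\qquad x_{n+1}=P_C\Big(\prox_{\gamma f}\big(x_n-\gamma\nabla h(x_n)\big)\Big).
\end{equation}

\begin{proposition}\label{p:algo}\
\begin{enumerate}
\item Suppose that \eqref{eq:exch} holds with $g=\iota_C$, that the problem has a solution and that $\gamma\in\left]0,2/\beta\right[$. Then $(x_n)_{n\in\NN}$ converges weakly to a solution.
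\item Suppose that \eqref{eq:exch} fails with $g=\iota_C$. Then, for all $\gamma$ and $\beta$ in $\RPP$, there exists $z\in\HH$ such that, for $h=\beta\|\cdot-z\|^2/2$, no sequence generated by \eqref{eq:algo} converges in norm to the unique solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By Theorem~\ref{th:main}\ref{m:all}, \eqref{eq:algo} is the forward-backward algorithm for $(f+\iota_C)+h$, which converges weakly under these assumptions \cite{CW}.

\noindent(ii): Inequality \eqref{eq:exch} also fails for $\gamma f$. By Theorem~\ref{th:main}, there exists $x$ such that $\widetilde x=\prox_{\gamma f+\iota_C}x$ differs from $P_C(\prox_{\gamma f}x)$. Set $z=\widetilde x+(x-\widetilde x)/(\gamma\beta)$. Then $\widetilde x-\gamma\nabla h(\widetilde x)=x$. So $\widetilde x$ is the solution, but it is not a fixed point of the continuous map in \eqref{eq:algo}.
\end{proof}

\subsection{First example: sparsity of the analysis coefficients}

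Let $(e_k)_{1\le k\le K}$ be unit vectors of $\HH$ and let
\[
f_0\colon x\mapsto\sum_{k=1}^K\chi_k|\scal x{e_k}|,\qquad\chi_k\in\RPP.
\]

\begin{proposition}\label{p:frame}\
\begin{enumerate}
\item\label{e:gen} Let $g\in\Gamma_0(\HH)$ with $0\in\dom g$. Then $f_0$ is compatible with $g$ if and only if $g(x-\scal x{e_k}e_k)\le g(x)$ for all $x$ and $k$.
\item\label{e:box} Let $\HH=\RR^N$ and $b\in\RPP$. Then $f_0$ is compatible with $[0,b]^N$ if and only if each $e_k$ is a multiple of some $1_{\{i\}}$ or of some $1_{\{i\}}-1_{\{j\}}$.
\item\label{e:smooth} In the same setting, let $f_1\colon\RR^N\to\RR$ be convex and differentiable at $0$. If some $e_k$ has at least three nonzero components, then $f_0+f_1$ is not compatible with $[0,b]^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{e:gen}: By Corollary~\ref{c:hom}, compatibility means that, for each vector $e$ of the family,
\begin{equation}\label{eq:sign}
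\big(\forall(q,v)\in\gra\partial g\big)\qquad\scal qe\scal ve\ge0.
\end{equation}
If $g(q-\scal qe e)\le g(q)$, this follows from the subgradient inequality. Conversely, \eqref{eq:sign} and Proposition~\ref{p:basic}\ref{b:env} give $\scal xe\scal{\nabla\,{}^\gamma\!g(x)}e\ge0$ for all $x$. Integrating along the segment from $x-\scal xe e$ to $x$ yields ${}^\gamma\!g(x-\scal xe e)\le{}^\gamma\!g(x)$, and we let $\gamma\downarrow0$.

\noindent\ref{e:box}: By \ref{e:gen}, the condition is that $x\mapsto x-\scal xe e$ maps the box into itself. The choice $x=b1_{\{i\}}$ shows that $e^{(i)}e^{(j)}\le0$ for $i\neq j$. So $e$ has at most two nonzero components and, if there are two, their signs are opposite. In that case, the choice $x=b1_{\{i,j\}}$ shows that the products of $e^{(i)}+e^{(j)}$ with $e^{(i)}$ and with $e^{(j)}$ are both nonnegative. Hence $e^{(i)}+e^{(j)}=0$. Conversely, the box is preserved when a pixel is set to zero or two pixels are averaged.

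\noindent\ref{e:smooth}: Suppose that $f_0+f_1$ is compatible with the box. We write \eqref{eq:exch} for the pair $(\varepsilon x,0)$ and keep the first-order terms as $\varepsilon\downarrow0$. Those coming from $f_1$ cancel, which leaves $f_0(x\vee0)+f_0(x\wedge0)\le f_0(x)$. By subadditivity and Corollary~\ref{c:hom}, $f_0$ is compatible with $\left[0,+\infty\right[^N$. The first test used in \ref{e:box} then shows that each $e_k$ has at most two nonzero components.
\end{proof}

In the Poisson experiment of \cite[Section~5.4]{CPP}, the potentials $\chi_k|\cdot|+\omega_k|\cdot|^{p_k}$ with $p_k>1$ are applied in an orthonormal symlet basis, and the image is constrained to $[0,255]^N$. Proposition~\ref{p:frame}\ref{e:smooth} applies. By Proposition~\ref{p:algo}, no step-size makes \eqref{eq:algo} correct for all data terms with this prior.

\subsection{Second example: a final soft-thresholding}

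Let $\HH=\RR^N$ and $\soft_\tau=\prox_{\tau\|\cdot\|_1}$. The results of \cite{Friedman,Bach} give penalizations to which an $\ell^1$ term can be added at the cost of one thresholding. The complete list is as follows.

\begin{proposition}\label{p:soft}
A convex function $f\colon\RR^N\to\RR$ with $f(0)=0$ is compatible with $\|\cdot\|_1$ if and only if
\begin{equation}\label{eq:bisub}
(\forall x\in\RR^N)\qquad f(x)=\int_0^{+\infty}f\big(s_t(x)\big)\,dt,\qquad\text{where }s_t(x)=1_{\{x>t\}}-1_{\{-x>t\}}.
\end{equation}
\end{proposition}

\begin{proof}
By Corollary~\ref{c:finite}\ref{f:hom}, compatibility means that $f$ is positively homogeneous and that $f(x)=f(\soft_\tau x)+f(x-\soft_\tau x)$ for $\tau=1$, hence for every $\tau>0$. We have $s_t(\soft_\tau x)=s_{t+\tau}(x)$, while $s_t(x-\soft_\tau x)$ equals $s_t(x)$ if $t<\tau$ and $0$ otherwise. So \eqref{eq:bisub} implies both properties. Conversely, let $x\neq0$ and let $\tau$ be the smallest nonzero magnitude of its components. Then $x-\soft_\tau x=\tau s_t(x)$ for all $t\in\left[0,\tau\right[$, and \eqref{eq:bisub} follows by induction on the number of nonzero components.
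\end{proof}

By a theorem of Qi \cite{Qi}, the convex functions satisfying \eqref{eq:bisub} are exactly the Lov\'asz extensions of bisubmodular functions.

\section{Conclusion}

Two questions on the composition of proximity operators have been answered in an arbitrary real Hilbert space. The operator $\prox_g\circ\prox_f$ is a proximity operator exactly when $f$ is an infimal convolution attained at Moreau's decomposition for $g$. It equals $\prox_{f+g}$ exactly when the exchange inequality holds. In both cases, the answer does not depend on the weight of $f$.

The exchange inequality can be solved explicitly for several constraints and penalizations used in imaging. For bounds on the pixel values, the separability assumed in \cite{CPP} is necessary if $f$ is differentiable and all ranges are allowed, whereas nonsmooth penalizations form the larger class \eqref{eq:coarea}. The explicit lists of Section~\ref{sec:range} concern real-valued functions in finite dimension. For other functions, Theorem~\ref{th:main} still decides each case, but we have not given a parametrization.

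\appendix
\section{A characterization of quadratic forms}

\begin{lemma}\label{l:quad}
Let $n\ge3$ and let $w\colon\RR^n\smallsetminus\{0\}\to\RR$ be of class $C^3$ and positively homogeneous of degree $2$. Suppose that, for every unit vector $y$, $x\mapsto\scal{\nabla w(x)}y$ coincides with a linear function on $y^\perp\smallsetminus\{0\}$. Then $w$ is a quadratic form.
\end{lemma}

\begin{proof}
Fix $x\neq0$ and let $T$ be the third derivative of $w$ at $x$. Differentiating the assumption twice within $y^\perp$ gives $T[z,z,y]=0$ whenever $y$ is orthogonal to both $x$ and $z$. So $z\mapsto T[z,z,z]$ has zero derivative along the unit sphere of $x^\perp$, which is connected since $n\ge3$. Being odd, this function vanishes on the sphere. By polarization, $T$ vanishes on $x^\perp$. In addition, $T[x,\cdot,\cdot]=0$ because the Hessian of $w$ is homogeneous of degree $0$. Hence $T=0$. The Hessian is thus equal to a constant matrix $2L$ on the connected set $\RR^n\smallsetminus\{0\}$, and Euler's identity gives $w(x)=x^\top Lx$.
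\end{proof}

\end{document}
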